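\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}

\title{Learning, blackout and relearning by Dense Associative Memories trained on faint unlabelled examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Dense Associative Memory trained without supervision keeps nothing of its dataset but the Hebbian couplings. We ask when the archetypes behind the data can be estimated from these couplings, with no cue, by any procedure and at any computational cost. We take $N$ neurons, interactions of order $P\ge3$, $K=\alpha N^{P-1}$ random archetypes and $M$ examples of quality $r$ per archetype, in a regime of faint examples: $r\ge N^{-1/4+\varepsilon}$ and $N^{\varepsilon}\max\{r^P,1/N\}\le\alpha=O(1)$. We prove that, if $KM\ge N^{P-1+\delta}$ and $M=O(\alpha r^{-2P})$, the exact integer couplings carry the same information on the archetypes, up to $o(KN)$, as the Gaussian model used in statistical mechanics. As a consequence, once $KM\ge N^{P-1+\delta}$ no procedure attains a positive overlap until $M$ reaches $\lambda_cP!\,\alpha r^{-2P}$, where $\lambda_c$ is the threshold of rank-one tensor estimation. For $\alpha\to0$ this value is sharp. If instead $KM\le N^{P-1-\delta}$, any $M\gg r^{-2}$ allows almost perfect recovery. Thus, for $\alpha\le N^{-\varepsilon}r^2$, learning is re-entrant: as examples are added, the couplings first determine the archetypes, then lose them, and finally regain them.
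\end{abstract}

\section{Introduction}

Hopfield's network \cite{Hopfield} stores binary patterns in pairwise Hebbian couplings. With interactions among $P$ neurons, the number of patterns that $N$ neurons can store grows to order $N^{P-1}$ \cite{Baldi,Gardner,Newman}, and such networks are now known as Dense Associative Memories (DAM) \cite{KH}. The Hebbian prescription becomes a learning rule when the patterns, or archetypes, are hidden and the network only receives corrupted examples of them \cite{Fontanari,Emergence}. The basic question is then how many examples are needed.

For dense networks this question was studied at the replica-symmetric level in \cite{unsup,super}, and at one step of replica symmetry breaking by Albanese, Alessandrelli, Annibale and Barra \cite{AAAB}. If the examples have correlation $r$ with their archetype, these works find that order $r^{-2}$ of them are needed when a teacher supplies the labels. Without labels they find $\gamma/(Pr^{2P})$, where $\gamma$ is the load. Related questions have since been investigated for pairwise and exponential networks \cite{Spectral,Attention}.

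The unsupervised estimate has two limitations. First, it refers to one way of using the couplings, namely the relaxation of the neurons. It does not say whether the archetypes are absent from the couplings below the threshold, or merely missed by the dynamics. Second, it replaces the fluctuations of the couplings by independent Gaussian variables. The true couplings are dependent integers, and their dependence is shaped by the archetypes, so the replacement might discard useful information.

Central limit theorems for sums of rank-one tensors do not settle the matter. Closeness of the whole tensor to a Gaussian one was proved for $n\gg N^{2P-1}$ summands in \cite{NZ,Mikulincer}. For a related ensemble, low-degree tests detect non-Gaussianity up to $n\asymp N^P$ for odd $P$, and up to $N^{3P/2}$ for even $P$ \cite{KMW}. For Gaussian factors, De and Kunisky \cite{DK} recently obtained total variation bounds matched by polynomial-time tests. Here we need to go down to $n=N^{P-1+\delta}$, where there are far fewer examples than couplings, and the factors are discrete and biased.

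In this work we remove both limitations for $P\ge3$ and faint examples. By this we mean that $r$ vanishes as a power of $N$, more slowly than $N^{-1/4}$, while $\alpha=K/N^{P-1}$ is bounded and polynomially larger than $r^P$ and $1/N$ (Assumption \ref{ass}). Our results are the following.
\begin{itemize}
\item With at least $N^{P-1+\delta}$ examples in total, and a bounded signal-to-noise ratio, the Gaussian replacement is exact at the level of information, even in the presence of arbitrary side information (Theorem \ref{thm:equiv}). The exponent $P-1$ cannot be lowered.
\item For such datasets the law $M\propto\gamma r^{-2P}$ is a lower bound for every procedure that reads the couplings. For $\alpha\to0$ we find the sharp threshold, constant included (Theorem \ref{thm:main}).
\item With at most $N^{P-1-\delta}$ examples in total that law can be beaten, and $M\gg r^{-2}$ suffices without a teacher. For $\alpha$ polynomially smaller than $r^2$, two learning phases are therefore separated by a blackout (Corollary \ref{cor}).
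\end{itemize}
That more data can harm a particular estimator is familiar from double descent \cite{Nakkiran}. In the blackout, more data defeats every estimator based on the couplings.

Section \ref{sec:unsup} contains the model, the Gaussian equivalence and the resulting phase diagram. Section \ref{sec:concl} discusses what remains open. The three technical lemmas are proved in the Appendix.

\section{`Unsupervised' dense associative memories with arbitrary read-out}\label{sec:unsup}

We define the model in Sec.~\ref{sec:model} and compare it with its Gaussian counterpart in Sec.~\ref{sec:equiv}. The phase diagram is derived in Sec.~\ref{sec:results}.

\subsection{Model and definitions}\label{sec:model}

Fix $P\ge3$. The archetypes $\Xi=(\xi^1,\dots,\xi^K)$ are independent and uniform in $\{-1,1\}^N$. Each has $M$ examples $\eta^{\mu,a}\in\{-1,1\}^N$, whose entries are independent given $\Xi$, with
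\[
\Prob(\eta_i^{\mu,a}=\pm\xi_i^\mu\mid\Xi)=\frac{1\pm r}{2}.
\]
We write $n=KM$ and often use a single index $b=(\mu,a)$. The letters $I,J$ denote $P$-subsets of $\{1,\dots,N\}$. There are $D=\binom NP$ of them, and $d=\binom{N-1}{P-1}$ contain a given neuron. For $x\in\R^N$ we set $x_I=\prod_{i\in I}x_i$ and $\varphi(x)=(x_I)_I\in\R^D$.

\begin{definition}
The couplings of the unsupervised DAM are the integers
\[
T=\sum_{\mu=1}^K\sum_{a=1}^M\varphi(\eta^{\mu,a})\in\Z^D .
\]
The Hamiltonian of \cite{AAAB} is a negative multiple of $\En(\sigma)=T\cdot\varphi(\sigma)/D$.
\end{definition}

\begin{definition}
The load and the signal-to-noise ratio are
\[
\alpha=\frac{K}{N^{P-1}}=\frac{2\gamma}{P!},\qquad
\lambda=\frac{Mr^{2P}D}{KN}=(1+o(1))\frac{Mr^{2P}}{2\gamma}.
\]
The signal is
\[
S=\frac{\E[T\mid\Xi]}{\sqrt n}=\sqrt{\frac{\lambda N}{D}}\sum_{\mu=1}^K\varphi(\xi^\mu),\qquad \E|S|^2=\lambda KN .
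\]
\end{definition}

The parameters $K,M,r$ depend on $N$, and limits are taken as $N\to\infty$. Note that $\alpha M=n/N^{P-1}$.

\begin{assumption}\label{ass}
For some fixed $\varepsilon>0$,
\[
r\ge N^{-1/4+\varepsilon},\qquad N^{\varepsilon}\max\{r^P,N^{-1}\}\le\alpha\le\varepsilon^{-1}.
\]
\end{assumption}

In particular $r\to0$ and $KN\ge N^{P-1+\varepsilon}$. The first condition says that the overlap $r^2$ between two examples of one archetype exceeds the level $N^{-1/2}$ of random overlaps. We write
\[
q(x,\sigma)=\frac{x\cdot\sigma}{N},\qquad e(x,\sigma)=\frac{\varphi(x)\cdot\varphi(\sigma)}{D}.
\]
On $\{-1,1\}^N$ one has $|e|\le1$ and $e=q^P+O(1/N)$.

\begin{definition}
A read-out is any map, possibly randomized, from $T$ to a list $\mathcal L\subset\{-1,1\}^N$ of at most $K$ configurations. The optimal Mattis magnetization is
\[
m_N^\star=\sup_{\text{read-outs}}\ \frac1K\sum_{\mu=1}^K\E\max_{\sigma\in\mathcal L}|q(\xi^\mu,\sigma)| .
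\]
\end{definition}

Throughout, $\Ent$ and $\MI$ are entropy and mutual information, and $G$ is an independent standard Gaussian vector in $\R^D$. The symbol $|\cdot|$ is the Euclidean norm of a vector or tensor, and $\|X\|_p=(\E|X|^p)^{1/p}$. Constants $c,C>0$ do not depend on $N$, which is always large. An event is \emph{overwhelmingly likely} if its complement has probability smaller than any power of $N$.

The threshold will be expressed through the rank-one problem. Let
\[
\iota_N(\lambda)=\frac1N\,\MI\big(\xi^1;\sqrt{\lambda N/D}\,\varphi(\xi^1)+G\big),
\]
which is concave and $\frac12$-Lipschitz. By \cite[Theorem 1]{LMLKZ}, with $1/\Delta=P\lambda$ in the notation used there, $\iota_N$ converges to
\begin{equation}\label{eq:rankone}
\iota(\lambda)=\frac\lambda2-\sup_{m\ge0}\Big\{\E\ln\cosh(u+\sqrt u\,z)-\frac u2-\frac{P-1}{2}\lambda m^P\Big\},\qquad u=P\lambda m^{P-1},
\end{equation}
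where $z$ is standard normal. We set
\[
\lambda_c=\sup\{\lambda:\iota(\lambda)=\lambda/2\}.
\]
By concavity, $\iota(\lambda)=\lambda/2$ up to $\lambda_c$ and $\iota(\lambda)<\lambda/2$ beyond it. Since $\iota\le\ln2$, we have $\lambda_c\le2\ln2$. Since $\E\tanh(u+\sqrt uz)\le\min\{1,u\}$, the expression in braces is non-increasing in $m$ for $\lambda\le1/P$, so $\lambda_c\ge1/P$.

\subsection{Gaussian equivalence via Fisher information}\label{sec:equiv}

The central limit step over the examples in \cite{AAAB} amounts, for small $r$, to replacing $T/\sqrt n$ by $S+G$. The next theorem gives conditions under which this neither loses nor creates information. By \emph{side information} we mean any random variable that is conditionally independent of the examples, and of all auxiliary noise, given $\Xi$.

\begin{theorem}\label{thm:equiv}
Under Assumption \ref{ass}, suppose that $\lambda$ is bounded and that $\alpha M\ge N^\delta$ for a fixed $\delta>0$. Then there is $c>0$ such that, for every side information $V$,
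\[
\big|\MI(\Xi;T\mid V)-\MI(\Xi;S+G\mid V)\big|\le N^{-c}\,KN .
\]
\end{theorem}

The proof rests on two lemmas. The first says that one coupling remains smoothly spread over its natural range $\sqrt n$ even when all the others are known exactly. Let $\mathbf e_I$ be the coordinate vectors of $\R^D$ and let $s=2^P\ln N$. The \emph{score} of a random vector $X$ with density $p$ is $-\nabla\ln p(X)$.

\begin{lemma}\label{lem:reg}
Fix $\delta>0$ and let $N^{P-1+\delta}\le n\le N^{1/\delta}$. Let $x^1,\dots,x^n\in\{-1,1\}^N$ have independent entries with $|\E x_i^b|\le1/2$, and let $T=\sum_b\varphi(x^b)$. Let $\psi$ be the score of $T+sG$. Then, for every $I$,
\[
\TV(T,\,T+2^P\mathbf e_I)\le\frac{C}{\sqrt n},\qquad \E\psi_I^2\le\frac Cn ,
\]
where $\TV$ is the total variation distance between the laws and $C=C(P,\delta)$.
\end{lemma}

The second lemma says that the noise is close to Gaussian in Fisher information, on the scale $KN$ of the entropy of the archetypes.

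\begin{lemma}\label{lem:fisher}
Under the hypotheses of Theorem \ref{thm:equiv}, there are an integer $k$ and $c>0$ with the following property. Let $Z=s\sqrt{k+1}\,G$ and
\[
Y=\frac{T+Z}{\sqrt n}=S+W .
\]
If $\psi$ is the score of $W$ conditionally on $\Xi$, then
\[
\Fi:=\E|\psi-W|^2\le N^{-c}KN .
\]
\end{lemma}

These lemmas are proved in Appendices \ref{app:reg} and \ref{app:fisher}.

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
\emph{From $Y$ to $S+G$.} For a law $\nu$ on $\R^D$, let $\mathcal D(\nu)$ and $\mathcal J(\nu)$ be its relative entropy and relative Fisher information with respect to the standard Gaussian law $\mathcal N$. Let $\mathcal W$ be the quadratic Wasserstein distance. We use the inequalities of Talagrand and Gross, and the HWI inequality \cite{OV,Villani}:
\begin{equation}\label{eq:hwi}
\mathcal W(\nu,\mathcal N)^2\le2\mathcal D(\nu)\le\mathcal J(\nu),\qquad
\mathcal D(\nu)-\mathcal D(\nu')\le\mathcal W(\nu,\nu')\sqrt{\mathcal J(\nu)} .
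\end{equation}
For $U=\Xi$ or $U=V$, let $\nu_U$ and $\nu'_U$ be the conditional laws of $Y$ and $S+G$ given $U$. The laws given $V$ are mixtures of the laws given $\Xi$, with the same weights. By \eqref{eq:hwi} and the convexity of $\mathcal W^2$ and $\mathcal J$,
\[
\E\,\mathcal W(\nu_U,\nu_U')^2\le\Fi,\qquad
\E\mathcal J(\nu_U)\le2\Fi+2\lambda KN,\qquad \E\mathcal J(\nu_U')\le\lambda KN .
\]
Now $\MI(\Xi;Y\mid V)=\E\mathcal D(\nu_\Xi)-\E\mathcal D(\nu_V)$, and likewise for $S+G$. Applying HWI in both directions gives
\begin{equation}\label{eq:step1}
\big|\MI(\Xi;Y\mid V)-\MI(\Xi;S+G\mid V)\big|\le2\sqrt{\Fi\,(2\Fi+2\lambda KN)} .
\end{equation}

\emph{From $T$ to $Y$.} We must show that the last digits of the couplings, which $Z$ erases, say little about $\Xi$. We have
\[
0\le\MI(\Xi;T\mid V)-\MI(\Xi;Y\mid V)=\MI(\Xi;T\mid Y,V)\le\MI(\Xi;T\mid Y).
\]
Let $R=T\bmod 2^P$. Writing $\eta_i^b=1-2\beta_i^b$ with $\beta_i^b\in\{0,1\}$ gives
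\[
T_I=\sum_{A\subset I}(-2)^{|A|}\sum_b\prod_{i\in A}\beta_i^b .
\]
So $R$ is determined by the inner sums with $|A|<P$, taken modulo $2^P$, and $\Ent(R)\le CN^{P-1}$.

Write $Z=2^P(\zeta+\vartheta)$ with $\zeta\in\Z^D$ and $\vartheta\in[0,1)^D$. The pairs $(Y,R)$ and $(T+2^P\zeta,\vartheta)$ determine each other. Given either pair, $T$ and $\zeta$ determine each other. The $\zeta_I$ are independent given $\vartheta$, so
\begin{equation}\label{eq:digits}
\MI(\Xi;T\mid Y,R)\le\MI(\zeta;T+2^P\zeta\mid\Xi,\vartheta)\le\sum_I\MI(\zeta_I;T+2^P\zeta_I\mathbf e_I\mid\Xi,\vartheta_I).
\end{equation}
Fix $I$ and condition on $\Xi$ and $\vartheta_I$. Then $\zeta_I$ has a discrete Gaussian law $\pi$ of width of order $\ln N$. By Lemma \ref{lem:reg}, the joint law of $\zeta_I$ and $T+2^P\zeta_I\mathbf e_I$ is at total variation distance $\tau\le C\ln N/\sqrt n$ from the product of its marginals.

Let $\Lambda\le1/\pi(\zeta_I)$ be the likelihood ratio of these two laws. Then $\tau=\E(1-1/\Lambda)_+$, and hence $\Prob(\Lambda>2)\le2\tau$. Since $\ln x\le2(1-1/x)$ on $[1,2]$,
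\[
\E\ln\Lambda\le2\tau+\E\Big[\one_{\Lambda>2}\ln\frac1{\pi(\zeta_I)}\Big]\le\frac{C\ln^5N}{\sqrt n}.
\]
Here we used $\ln(1/\pi(\zeta_I))\le C(\ln N+\zeta_I^2)$, and the fact that $|\zeta_I|>\ln^2N$ contributes less than any power of $N$. As $n\ge N^2$, we conclude from \eqref{eq:digits} that
\[
\MI(\Xi;T\mid Y)\le\Ent(R)+\MI(\Xi;T\mid Y,R)\le CN^{P-1}\ln^5N .
\]
Together with $KN\ge N^{P-1+\varepsilon}$, \eqref{eq:step1} and Lemma \ref{lem:fisher}, this proves the theorem.
\end{proof}

\subsection{Results}\label{sec:results}

We can now describe what the couplings know as the number of examples grows.

\begin{theorem}\label{thm:main}
Let $P\ge3$, let Assumption \ref{ass} hold, and fix $\delta>0$.
\begin{enumerate}
\item[(a)] If $Mr^2\to0$, then $m_N^\star\to0$.
\item[(b)] If $Mr^2\to\infty$ and $\alpha M\le N^{-\delta}$, then $m_N^\star\to1$.
\item[(c)] If $\alpha M\ge N^{\delta}$ and $\limsup\lambda<\lambda_c$, then $m_N^\star\to0$. This remains true if read-outs may return $e^{o(N)}$ configurations.
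\item[(d)] If $\alpha\to0$ and $\liminf\lambda>\lambda_c$, then $\liminf m_N^\star>0$. If moreover $\lambda\to\infty$, then $m_N^\star\to1$.
\end{enumerate}
\end{theorem}

In terms of the number of examples, the condition $\lambda=\lambda_c$ reads $M=(1+o(1))M_\star$, where
\begin{equation}\label{eq:Mstar}
M_\star=\frac{2\lambda_c\,\gamma}{r^{2P}} .
\end{equation}
Under Assumption \ref{ass} we have $\alpha M_\star\ge cN^{2\varepsilon}$. So for vanishing load, (c) and (d) make $M_\star$ a sharp threshold.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, suppose that $\alpha\le N^{-\varepsilon}r^2$, and take $\delta=\varepsilon/2$. Then, for the same $K$ and $r$, the four regimes of Theorem \ref{thm:main} all occur, in the stated order, as $M$ increases.
\end{corollary}

\begin{proof}
We have $1\ll r^{-2}\ll N^{-\delta}/\alpha\ll N^\delta/\alpha\ll M_\star$.
\end{proof}

For example, take $P=3$, $K=N^{3/2}$ and $r=N^{-1/5}$. For any small fixed $\delta>0$ the theorem gives:
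\begin{center}
\begin{tabular}{ll}
\hline
examples per archetype & optimal magnetization\\
\hline
$M\ll N^{2/5}$ & tends to $0$\\
$N^{2/5}\ll M\le N^{1/2-\delta}$ & tends to $1$\\
$N^{1/2+\delta}\le M\le(1-\delta)\,6\lambda_cN^{7/10}$ & tends to $0$\\
$M\ge(1+\delta)\,6\lambda_cN^{7/10}$ & stays positive\\
\hline
\end{tabular}
\end{center}

\begin{remark}
In regime (b) one has $\MI(\Xi;T)=(1-o(1))KN\ln2$, because the list determines $\Xi$ up to $o(KN)$ bits. In the same regime $\lambda\to0$, so $\MI(\Xi;S+G)=o(KN)$. Thus Theorem \ref{thm:equiv} fails if the exponent $P-1$ is lowered.
\end{remark}

\begin{remark}
The value $\gamma/(Pr^{2P})$ of \cite{unsup,AAAB} concerns the stability of a state prepared close to the archetype. Such a cue carries order $N$ bits, so that value need not agree with \eqref{eq:Mstar}.
\end{remark}

We first prove the two impossibility statements. Given a read-out, let $\sigma^\mu$ be the element of $\pm\mathcal L$ closest to $\xi^\mu$, and let $q_\mu=q(\xi^\mu,\sigma^\mu)\ge0$. Given $\mathcal L$, each $\sigma^\mu$ is specified by a label of entropy $o(N)$. By conditioning on its random seed we may take the read-out to be deterministic.

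\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Each entry of an example carries information at most $r^2$ on the corresponding entry of the archetype. Hence $\MI(\xi^\mu;\sigma^\mu)\le NMr^2+o(N)=o(N)$. For fixed $\sigma$, the overlap $q(\xi^\mu,\sigma)$ is sub-Gaussian with variance proxy $1/N$. The entropy inequality gives $\E q_\mu\le\sqrt{2\MI(\xi^\mu;\sigma^\mu)/N}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Choose $h>0$ with $\limsup\lambda+h<\lambda_c$. Take as side information
\[
V^\mu=\sqrt{hN/D}\,\varphi(\xi^\mu)+G^\mu,\qquad\mu=1,\dots,K,
\]
with independent standard Gaussian $G^\mu$. We have $\MI(\Xi;V\mid T)=\MI(\Xi;V)+\MI(\Xi;T\mid V)-\MI(\Xi;T)$, and the same identity holds for $S+G$. Two applications of Theorem \ref{thm:equiv} give
\begin{align*}
\MI(\Xi;V\mid T)&=\MI(\Xi;V\mid S+G)+o(KN)\\
&\ge\sum_\mu\MI\big(\xi^\mu;V^\mu\mid S+G,(\xi^\nu)_{\nu\ne\mu}\big)+o(KN)\\
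&=KN\big(\iota_N(\lambda+h)-\iota_N(\lambda)\big)+o(KN)=\tfrac h2KN+o(KN).
\end{align*}
The inequality is the chain rule for the differential entropy of $V$, followed by further conditioning.

For an upper bound, reveal the $K$ labels, at a cost $o(KN)$. The information across a standard Gaussian channel is at most half the mean square distance between its input and any vector already known. Hence, for every $t$,
\[
\MI(\Xi;V\mid T)\le o(KN)+\frac{hN}{2D}\sum_\mu\E|\varphi(\xi^\mu)-t\varphi(\sigma^\mu)|^2 .
\]
With $t=K^{-1}\sum_\mu\E q_\mu^P$, the right-hand side is $\frac h2KN(1-t^2)+o(KN)$. So $t\to0$, and Jensen's inequality concludes.
\end{proof}

For the positive statements we need uniform control of the energy landscape. The following lemma, proved in Appendix \ref{app:land}, is in the spirit of Newman's storage estimates \cite{Newman}.

\begin{lemma}\label{lem:land}
Let Assumption \ref{ass} hold with $\alpha\to0$. There is $C$ such that, for every sufficiently small fixed $\theta>0$, the following statements are overwhelmingly likely. Maxima are over $\sigma\in\{-1,1\}^N$.
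\begin{enumerate}
\item[(i)] $\max_\sigma\big|\sum_\mu e(\xi^\mu,\sigma)\one_{|q(\xi^\mu,\sigma)|\le\theta}\big|\le C\theta$.
\item[(ii)] If $\lambda\to\infty$, then $\max_\sigma\big|\En(\sigma)/(Mr^P)-\sum_\mu e(\xi^\mu,\sigma)\big|\le\theta$.
\item[(iii)] If $\alpha M\le N^{-\delta}$, then $\max_\sigma\big|\sum_be(\eta^b,\sigma)\one_{|q(\eta^b,\sigma)|\le\theta}\big|\le C\theta$. Moreover, each example is the unique maximizer of $\En$ within Hamming distance $\theta^2N$ of itself.
\end{enumerate}
\end{lemma}

We also use an elementary fact. If configurations $z^j$ have uniformly vanishing pairwise overlaps, then for every $\sigma$
\begin{equation}\label{eq:bessel}
\#\{j:|q(z^j,\sigma)|>\theta\}\le\frac2{\theta^2},\qquad
\sum_{j:\,|q(z^j,\sigma)|>\theta}q(z^j,\sigma)^2\le1+o(1).
\end{equation}
Indeed, the overlap matrix of any $\ell$ of them has operator norm at most $1+\ell\cdot o(1)$.

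\begin{proof}[Proof of Theorem \ref{thm:main}(d) for bounded $\lambda$]
Passing to a subsequence, let $\lambda\to\lambda_0\in(\lambda_c,\infty)$. Then $\alpha M\ge N^\varepsilon$, so Sec.~\ref{sec:equiv} applies. By \eqref{eq:step1} and the independence of the archetypes,
\begin{equation}\label{eq:upper}
\MI(\Xi;Y)\le\sum_\mu\MI\big(\xi^\mu;S+G\mid(\xi^\nu)_{\nu\neq\mu}\big)+o(KN)=KN\big(\iota(\lambda_0)+o(1)\big).
\end{equation}
Let $Y_t=Y+\sqrt t\,G'$ with a fresh standard Gaussian $G'$, and let $\psi_t$ be its score given $\Xi$. Both $\psi$ and $G'/\sqrt t$ have conditional expectation $\psi_t$ given $(Y_t,\Xi)$. Therefore
\[
(1+t)\psi_t=Y_t-S+\E[\psi-W\mid Y_t,\Xi].
\]
By de Bruijn's identity, and since $Y_t$ is a degraded version of $Y$,
\[
-\frac{d}{dt}\MI(\Xi;Y_t)=\frac12\big\|\psi_t-\E[\psi_t\mid Y_t]\big\|_2^2
\ge\frac{\big(\|S-\E[S\mid Y]\|_2-\sqrt\Fi\big)_+^2}{2(1+t)^2}.
\]
Integration over $t>0$ gives $\|S-\E[S\mid Y]\|_2\le\sqrt{2\MI(\Xi;Y)}+\sqrt\Fi$.

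Our read-out adds the noise $Z$ to $T$ and returns a sample $(\hat\xi^\nu)_{\nu\le K}$ from the law of $\Xi$ given $Y$. If $\hat S$ is its signal, then $\E[S\cdot\hat S]=\lambda KN-\|S-\E[S\mid Y]\|_2^2$. By \eqref{eq:upper},
\[
\frac1K\,\E\sum_{\mu,\nu}e(\xi^\mu,\hat\xi^\nu)\ge\kappa-o(1),\qquad \kappa=1-\frac{2\iota(\lambda_0)}{\lambda_0}>0 .
\]
For small $\theta$, Lemma \ref{lem:land}(i) shows that the pairs with $|q(\xi^\mu,\hat\xi^\nu)|\le\theta$ contribute at most $\kappa/4$. So the expected number of other pairs is at least $\kappa K/2$. The $\hat\xi^\nu$ are themselves independent and uniform, so by \eqref{eq:bessel} each $\mu$ belongs to at most $2/\theta^2$ such pairs, with overwhelming probability. Hence $\liminf m_N^\star\ge\kappa\theta^3/4$.
\end{proof}

\subsubsection{Limiting cases: $\lambda\to\infty$ and $\alpha M\to0$}

In the two remaining cases it suffices to look for the deep minima of the Hamiltonian.

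Suppose that configurations $z^j$ have uniformly vanishing pairwise overlaps, and that a function $H$ on $\{-1,1\}^N$ differs by at most $C\theta$ from $\sum_je(z^j,\cdot)\one_{|q(z^j,\cdot)|>\theta}$. Then $H(z^j)\ge1-C\theta$ for all $j$. Conversely, by \eqref{eq:bessel}, $H(\sigma)\ge1-C\theta$ forces $q(z^j,\sigma)^{P-2}\ge1-C'\theta$ for some $j$.

Take a maximal subset of $\{H\ge1-C\theta\}$ with pairwise overlaps at most $1/2$ in absolute value. For small $\theta$ it consists of exactly one configuration for each $j$, within distance $O(\theta N)$ of $\pm z^j$. The minus sign can occur only for even $P$. We call this subset the \emph{list of peaks} of $H$.

\begin{proof}[Proof of Theorem \ref{thm:main}(d) for $\lambda\to\infty$]
By Lemma \ref{lem:land}(i) and (ii), the construction applies to $H=\En/(Mr^P)$ and the archetypes. The list of peaks attains magnetization $1-O(\theta)$, and $\theta$ is arbitrary.
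\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
It is overwhelmingly likely that every overlap between distinct examples is within $\ln N/\sqrt N=o(r^2)$ of its mean. The mean is $r^2$ for examples of one archetype and $0$ otherwise. By Lemma \ref{lem:land}(iii), the construction applies to $H=\En$ and the examples.

Fix $\theta_0$ for which the last assertion of (iii) holds, and form the list of peaks with $\theta$ much smaller than $\theta_0^2$. Maximizing $\En$ within distance $\theta_0^2N/2$ of each peak returns every example exactly, up to a sign.

Two recovered examples share their archetype precisely when their overlap exceeds $r^2/2$ in absolute value, and the sign of the overlap aligns them. A majority vote within each class then returns $\pm\xi^\mu$, with an expected fraction of errors at most $e^{-Mr^2/2}\to0$.
\end{proof}

\section{Conclusions and outlooks}\label{sec:concl}

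For faint examples, in the sense of Assumption \ref{ass}, we have shown that the cost $r^{-2P}$ of unsupervised learning belongs to the Hebbian rule itself as soon as the dataset has more than $N^{P-1+\delta}$ examples. No change of temperature, dynamics or post-processing avoids it. At vanishing load the threshold is exactly $2\lambda_c\gamma r^{-2P}$.

The blackout arises because the couplings can hold the archetypes in two ways. A small dataset is stored example by example, and the archetypes can be computed from it. A large dataset leaves its mean, hidden by noise that is effectively Gaussian. The first mechanism stops near $M=1/\alpha$ and the second starts near $M=\alpha r^{-2P}$. Re-entrance needs $r^P\ll\alpha\ll r^2$, a range that is empty for pairwise interactions.

Several questions remain open. Our assumptions exclude a fixed quality $r$. At fixed positive load we obtain the Gaussian equivalence and the lower bound \eqref{eq:Mstar}, but not the exact threshold. The start of the blackout is located only up to a factor $N^{o(1)}$. Finally, our read-outs take exponential time, and we make no claim about efficient ones.

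\appendix

\section{Proofs}

We repeatedly use hypercontractivity \cite{ODonnell}: a polynomial of bounded degree in independent $\pm1$ variables, with means in $[-\frac12,\frac12]$, satisfies $\|f\|_p\le C_p\|f\|_2$ for every $p$.

\subsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}

Split the $n$ vectors into $m=\lceil\ln^2N\rceil$ blocks of nearly equal sizes. In Steps 1--5, $T$ is the sum over one block and $n_1\asymp n/m$ is its size. Note that $N^{P-1}\ln n_1=o(n_1)$.

Step 1 uses the decoupling familiar from polynomial anti-concentration \cite{CTV}. Step 2 reveals one neuron at a time, as in \cite{BG}. Step 3 is inspired by the nesting of Reed--Muller codes in \cite{RP}. For bounds on Fisher information through characteristic functions, as in Step 6, see \cite{BCG}.

\paragraph{Step 1: polynomials modulo $2\pi$.}
Let $p=P-1$, let $x$ be one of the vectors, and let $f(x)=\sum_{|A|=p}\theta_Ax_A$. We claim that, for a small $c_0=c_0(P)$,
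\begin{equation}\label{eq:smallball}
\E[1-\cos f(x)]\ge c\min\{1,|\theta|^2\}\qquad\text{if }\max_A|\theta_A|\le c_0 .
\end{equation}
Let $\langle u\rangle$ be the distance from $u$ to $2\pi\Z$, and let $\epsilon=\E\langle f(x)\rangle^2$. It suffices to bound $\epsilon$ from below.

Let $x'$ be an independent copy of $x$ and $y=x-x'$. For disjoint sets of neurons $\mathcal A=(A_1,\dots,A_p)$ put
\[
f_{\mathcal A}=\sum_{i_1\in A_1,\dots,i_p\in A_p}\theta_{\{i_1,\dots,i_p\}}\,y_{i_1}\cdots y_{i_p},\qquad v(\mathcal A)=\E f_{\mathcal A}^2 .
\]
This is the alternating sum of the $2^p$ values of $f$ obtained by replacing $x$ with $x'$ on some of the sets $A_j$. Each value has the law of $f(x)$, so $\E\langle f_{\mathcal A}\rangle^2\le4^p\epsilon$. Also $\langle u\rangle^2\ge u^2-u^4/\pi^2$ and $\E f_{\mathcal A}^4\le Cv(\mathcal A)^2$. Hence there is $v_0>0$ such that
\begin{equation}\label{eq:gap}
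v(\mathcal A)\le v_0\quad\Longrightarrow\quad v(\mathcal A)\le2\cdot4^p\epsilon .
\end{equation}
We may assume $4^{p+1}\epsilon\le v_0$, since otherwise \eqref{eq:smallball} holds. If all the $A_j$ are singletons, then $v\le v_0$ for $c_0$ small. When one $A_j$ is split in two, $v$ is additive. By induction on $\sum_j|A_j|$, both sides of \eqref{eq:gap} hold for every $\mathcal A$. For a uniformly random partition into $p$ sets, the mean of $v(\mathcal A)$ is at least $c|\theta|^2$. This proves \eqref{eq:smallball}.

\paragraph{Step 2: entropy of all the couplings.}
On any number $N'\le(P+1)N$ of neurons,
\begin{equation}\label{eq:entropy}
\Ent(T)\ge\binom{N'}{P}\Big(\frac12\ln n_1-C\Big).
\end{equation}
To see this, let $T^{(i)}$ collect the $d_i=\binom{i-1}{p}$ couplings with $\max I=i$. Let $X_{<i}$ collect the entries $x_j^b$ with $j<i$. By the chain rule and Jensen's inequality,
\[
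\Ent(T)\ge\sum_{i\ge P}\Ent(T^{(i)}\mid X_{<i})\ge-\sum_{i\ge P}\ln\Prob(\Delta_i=0),
\]
where $\Delta_i$ is half the difference of two copies of $T^{(i)}$ that are independent given $X_{<i}$.

We have $\theta\cdot\Delta_i=\sum_b\delta_bf(x^b)$, with $f$ as in Step 1 on the neurons before $i$. The $\delta_b\in\{0,\pm1\}$ are independent and symmetric, and $\Prob(\delta_b\neq0)\in[\frac38,\frac12]$. By \eqref{eq:smallball}, on $[-c_0,c_0]^{d_i}$ the characteristic function of $\Delta_i$ is at most $e^{-cn_1|\theta|^2}+e^{-cn_1}$.

Average it against the product of triangular densities on $[-c_0,c_0]$. The Fourier transform of that product is non-negative and equals $1$ at the origin. Therefore
\[
\Prob(\Delta_i=0)\le(C/n_1)^{d_i/2}+e^{-cn_1}\le2(C/n_1)^{d_i/2},
\]
which gives \eqref{eq:entropy}.

\paragraph{Step 3: entropy of one coupling given the others.}
Fix $I$. Replace each neuron of $I$ by $N$ independent clones with the same laws. Call a coupling of the enlarged system \emph{transversal} if it involves one clone of each neuron of $I$. There are $N^P$ of these.

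An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$. So each coupling has entropy at most $\frac12\ln n_1+C$. By \eqref{eq:entropy}, the entropy of the transversal couplings given all the non-transversal ones is at least $N^P(\frac12\ln n_1-C)$.

A transversal set $I'$, together with the neurons outside $I$, spans a copy of the original system in which $I'$ is the only transversal coupling. By subadditivity, the same conditional entropy is at most $N^P\,\Ent(T_I\mid(T_J)_{J\neq I})$. Hence
\begin{equation}\label{eq:erasure}
\Ent\big(T_I\mid(T_J)_{J\ne I}\big)\ge\tfrac12\ln n_1-C .
\end{equation}

\paragraph{Step 4: the period.}
We show that $\TV(T,T+2^P\mathbf e_I)=o(1)$. Fix $i\in I$. Given the entries of all other neurons, $T$ has entropy at most $d\ln(2n_1+1)=o(n_1)$. The entries $x_i^b$ are independent, so for some $b$
\[
\MI\big(x_i^b;T\mid(x_j^b)_{j\ne i}\big)=o(1).
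\]
Let $T'=T-\varphi(x^b)$ and $\tau(z)=\TV(T',T'+z)$. The function $\tau$ is even and subadditive. Pinsker's inequality gives $\E\,\tau(2\partial_i\varphi(x^b))=o(1)$.

Every sign pattern on $I\setminus\{i\}$ has probability at least $4^{-p}$. So we can fix the entries of $x$ outside $I$ in such a way that $\tau(2\partial_i\varphi(x))=o(1)$ for all $2^p$ patterns. Summing over these patterns,
\[
\sum x_{I\setminus\{i\}}\;2\partial_i\varphi(x)=2^P\mathbf e_I .
\]
Thus $\tau(2^P\mathbf e_I)=o(1)$. Adding the independent term $\varphi(x^b)$ does not increase the distance.

\paragraph{Step 5: conditional characteristic functions.}
Let $\nu$ be the law of $t=\lfloor T_I/2^P\rfloor$ given $\omega=((T_J)_{J\ne I},\,T_I\bmod2^P)$. Then $\E\Var(\nu)\le n_1$, and $\E\Ent(\nu)\ge\frac12\ln n_1-C$ by \eqref{eq:erasure}. Also $\Ent(\nu)\le\frac12\ln n_1+C+\Var(\nu)/n_1$ always. By Markov's inequality and Step 4, with probability at least $1/2$,
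\[
\Var(\nu)\le Cn_1,\qquad \Ent(\nu)\ge\tfrac12\ln n_1-C,\qquad \TV(\nu,\nu(\cdot+1))=o(1).
\]
We then call the block \emph{good}. We claim that a good block satisfies
\begin{equation}\label{eq:good}
|\hat\nu(\theta)|\le1-c\min\{1,n_1\theta^2\},\qquad|\theta|\le\pi .
\end{equation}

First, any set $B$ with $\nu(B)\ge\frac12$ has at least $c\sqrt{n_1}$ elements. Indeed, the variance of $\nu$ conditioned on $B^c$ is at most $Cn_1/\nu(B^c)$, whence
\[
\Ent(\nu)\le\nu(B)\ln|B|+\tfrac12\nu(B^c)\ln n_1+C .
\]
Next, let $\theta\ne0$ and write $\hat\nu(\theta)=(1-\epsilon^2)e^{i\phi}$. By Markov's inequality, at least half the mass lies on integers $t$ within $C\sqrt{n_1}$ of the mean for which $\langle\theta t-\phi\rangle\le C\epsilon$. Counting these integers,
\[
c\sqrt{n_1}\le\big(2+C\sqrt{n_1}|\theta|\big)\big(1+C\epsilon/|\theta|\big).
\]
For $|\theta|\le c_1$, with $c_1$ small, this gives $\epsilon\ge c\min\{1,\sqrt{n_1}|\theta|\}$. For $c_1\le|\theta|\le\pi$ we use instead $|1-e^{i\theta}|\,|\hat\nu(\theta)|\le2\TV(\nu,\nu(\cdot+1))=o(1)$. This proves \eqref{eq:good}.

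\paragraph{Step 6: adding the blocks.}
Condition on $\omega$ in every block, on $t$ in the blocks that are not good, and on $G_J$ for $J\ne I$. Total variation and Fisher information are convex, so it suffices to bound their conditional versions on average. Fewer than $m/4$ blocks are good with probability at most $e^{-m/8}$. On that event both quantities are at most $1$, so it can be ignored.

The full sum is now a constant vector plus $2^PU\mathbf e_I$, where $U$ is the centred sum of the variables $t$ of the good blocks. Let $g$ be the characteristic function of $U$. Each centred factor of $g$ has first derivative at most $Cn_1|\theta|$ and second derivative at most $Cn_1$. Applying \eqref{eq:good} to the undifferentiated factors, we get for $j=0,1,2$
\begin{equation}\label{eq:cf}
|g^{(j)}(\theta)|\le Cn^{j/2}(1+n\theta^2)\big(e^{-cn\theta^2}+e^{-cm}\big),\qquad|\theta|\le\pi .
\end{equation}
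For $|\theta|>\pi$ the bound holds without the last factor. Note that $e^{-cm}$ is smaller than any power of $n$.

Put $\Delta(x)=\Prob(U=x+1)-\Prob(U=x)$, whose Fourier series is $(e^{-i\theta}-1)g(\theta)$. By Parseval's identity and \eqref{eq:cf}, $\sum_x(1+x^2/n)\Delta(x)^2\le Cn^{-3/2}$. By Cauchy--Schwarz, $\sum_x|\Delta(x)|\le C/\sqrt n$. This is the first claim.

Let $\varrho$ be the density of $(U+G_I\ln N)/\sqrt n$. The Gaussian factor makes the frequencies $|\theta|>\pi$ negligible, so \eqref{eq:cf} gives
\[
\int(1+u^2)\big(|\hat\varrho|+|\hat\varrho'|+|\hat\varrho''|\big)(u)\,du\le C .
\]
Hence $\varrho+|\varrho''|\le B(x):=C/(1+x^2)$ on all of $[x-1,x+1]$. Since $\varrho\ge0$, Taylor's formula gives
\[
0\le\varrho(x)-h|\varrho'(x)|+\tfrac12B(x)h^2,\qquad 0\le h\le1 .
\]
Taking $h=\sqrt{\varrho(x)/B(x)}$ yields $\varrho'(x)^2/\varrho(x)\le\frac94B(x)$. So $\int\varrho'^2/\varrho\le C$, and rescaling gives the second claim. \qed

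\subsection{Proof of Lemma \ref{lem:fisher}}\label{app:fisher}

We expand Stein's identity in cumulants by iterating a covariance formula, as is done on Wiener space in \cite{NP}; see also \cite{Barbour}. Each order gains a factor $\sqrt{d/n}\le N^{-\delta/2}$, and Lemma \ref{lem:reg} absorbs the derivatives at no cost in the dimension. Note that $n$ is at most a fixed power of $N$. The integer $k$ is chosen in Step 4.

\paragraph{Step 1: integration by parts.}
Split the archetypes into $k+1$ groups of nearly equal sizes, and split $Z$ into $k+1$ independent copies of $sG$. Accordingly $W=W^0+\dots+W^k$. Let $\psi^l$ be the score of $W^l$ given the archetypes of group $l$. By Lemma \ref{lem:reg}, $\E(\psi_I^l)^2\le C$.

Reverse neuron $i$ in all archetypes and examples, and change the sign of the Gaussian entries with $I\ni i$. This preserves the joint law, and it changes the sign of $\psi^l_I$ exactly when $i\in I$. Thus $\E\psi_I^l\psi_J^l=0$ for $I\ne J$, and $\E[\psi^l(\psi^l)^{\mathsf T}]\le C\,\mathrm{Id}$.

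Let $F:\R^D\to\R^D$ be bounded with bounded derivatives; it may depend on $\Xi$. Let $A$ be a tensor of order $j+1\le k+1$ and $w$ a vector, both functions of the archetypes and examples of a single group. Given $\Xi$, integrate by parts once in each of $j$ other groups $l_1,\dots,l_j$:
\[
\E\big[A:\nabla^jF(W+w)\big]=\E\big[A:F(W+w)\otimes\psi^{l_1}\otimes\dots\otimes\psi^{l_j}\big].
\]
Here the colon denotes full contraction. The tensor $A$ and the $j$ scores are independent, so
\begin{equation}\label{eq:ibp}
\big|\E[A:\nabla^jF(W+w)]\big|\le C\,\|A\|_2\,\|F(W+w)\|_2 .
\end{equation}

\paragraph{Step 2: expansion for one example.}
Fix an example $x$ of the archetype $\xi$, and condition on everything else. Its contribution to $W$ is $y=(\varphi(x)-r^P\varphi(\xi))/\sqrt n$.

For a function $\tau$ of $x$, let $\partial_i\tau=\frac12(\tau|_{x_i=1}-\tau|_{x_i=-1})$. Expand $\tau$ in the orthogonal basis $\prod_{i\in B}(x_i-r\xi_i)$. Define $\tilde\tau$ by dropping the constant term and dividing the coefficient of $B$ by $|B|$. Then, for any function $g$ of $x$,
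\begin{equation}\label{eq:cov}
\E[\tau g]=\E\tau\,\E g+(1-r^2)\sum_i\E[\partial_i\tilde\tau\,\partial_ig],\qquad(1-r^2)\sum_i\|\partial_i\tilde\tau\|_2^2\le\|\tau\|_2^2 .
\end{equation}
Put $v_i=\partial_iy$. Flipping $x_i$ moves $W$ by $-2x_iv_i$. Let $\tau$ take values in tensors of order $j+1$, with $j<k$. Then \eqref{eq:cov} and Taylor's formula give
\begin{equation}\label{eq:iterate}
\E[\tau:\nabla^jF(W)]=\E\tau:\E\nabla^jF(W)+\sum_{l=1}^{k-j-1}\E[\tau^{(l)}:\nabla^{j+l}F(W)]+\mathrm{Rem},
\end{equation}
where
\[
\tau^{(l)}=\frac{1-r^2}{l!}\sum_i(-2x_i)^{l-1}\,\partial_i\tilde\tau\otimes v_i^{\otimes l}.
\]
The remainder is a sum over $i$ of averages, over $u\in[0,1]$, of terms $\E[A_i:\nabla^kF(W-2ux_iv_i)]$ with $|A_i|\le C|\partial_i\tilde\tau|\,|v_i|^{k-j}$.

We have $|v_i|^2=d/n$ and $\sum_{i'}|v_i\cdot v_{i'}|\le Pd/n$. So the Gram matrix of the tensors $v_i^{\otimes l}$ has operator norm at most $P(d/n)^l$. With \eqref{eq:cov}, this gives
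\[
\|\tau^{(l)}\|_2\le C(d/n)^{l/2}\|\tau\|_2,\qquad\sum_i\|A_i\|_2\le C\sqrt N\,(d/n)^{(k-j)/2}\|\tau\|_2 .
\]
Start from $\tau=y$ and $j=0$, and apply \eqref{eq:iterate} to every $\tau^{(l)}$ that appears. After a bounded number of steps,
\[
\E[y\cdot F(W)]=\sum_{j=1}^{k-1}B_j:\E\nabla^jF(W)+\mathrm{Rem}.
\]
The $B_j$ depend only on $\xi$ and may be taken symmetric in their last $j$ indices. The norms of the tensors in the remainder sum to at most $C\sqrt{ND/n}\,(d/n)^{k/2}$.

The same identity holds for polynomial $F$ of degree less than $k$, with zero remainder. For such $F$ the moment--cumulant formula gives it with coefficients $\kappa_{j+1}(y)/j!$, where $\kappa_j$ is the $j$-th cumulant tensor. Induction on the degree of $F$ shows that $B_j=\kappa_{j+1}(y)/j!$.

\paragraph{Step 3: the cumulants.}
Sum over the examples, use Gaussian integration by parts for $Z$, and recall that $\E[\psi\cdot F(W)]=\E[\mathrm{Id}:\nabla F(W)]$. Bounding the remainders by \eqref{eq:ibp}, we get
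\begin{equation}\label{eq:stein}
\E[(W-\psi)\cdot F(W)]=\sum_{j=2}^{k}\frac{\E[\bar\kappa_j:\nabla^{j-1}F(W)]}{(j-1)!}+O\big(\sqrt{nND}\,N^{-k\delta/2}\sup|F|\big).
\end{equation}
Here $\bar\kappa_j$ is the $j$-th cumulant tensor of $W$ given $\Xi$, minus $\mathrm{Id}$ when $j=2$. It is a sum of $k+1$ tensors, each depending on the archetypes of one group, and the estimates below hold for each of them.

Consider a tuple $(I_1,\dots,I_j)$. Let $v$ be the number of neurons it covers, and let $O$ be the set of those covered an odd number of times. For one example of $\xi$, the joint cumulant of $x_{I_1},\dots,x_{I_j}$ equals $\xi_O$ times a deterministic number of size at most $Cr^{|O|}$. It vanishes unless the sets form a connected hypergraph, in which case $v\le j(P-1)+1$. Counting incidences gives $|O|\ge2v-jP$. There are at most $CN^v$ tuples with a given $v$.

\emph{Tuples with $O\ne\emptyset$.} The signs $\xi_O^\mu$ are independent and centred. Since $Nr^4\ge1$, the quantity $N^vr^{2(2v-jP)_+}$ is largest at $v=j(P-1)+1$. The contribution to the mean square norm is therefore at most
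\[
C\,\frac{KM^2}{n^j}\,N^{j(P-1)+1}r^{2j(P-2)+4}\le C\lambda KN\Big(\frac{N^{P-1}r^{2P-4}}{n}\Big)^{j-1}\le CN^{-\delta}KN .
\]

\emph{Tuples with $O=\emptyset$ and $j\ge3$.} Now $jP$ is even and $v\le jP/2$. The contribution is at most $Cn^2(N^{P/2}/n)^j$. For $P\ge4$ this is at most $CN^{3P/2}/n\le CN^{P-1}$. For $P=3$ we have $j\ge4$, and it is at most $CN^6/n^2\le CN^{P-1}$.

\emph{Tuples with $O=\emptyset$ and $j=2$.} These are the diagonal entries of $\bar\kappa_2$, equal to $-r^{2P}+(k+1)s^2/n$. They contribute at most $C(Dr^{4P}+1)$.

By Assumption \ref{ass}, all three contributions are at most $\Fi_0:=N^{-c}KN$ for a small $c>0$.

\paragraph{Step 4: conclusion.}
From \eqref{eq:ibp} and \eqref{eq:stein},
\[
\big|\E[(W-\psi)\cdot F(W)]\big|\le C\sqrt{\Fi_0}\,\|F(W)\|_2+C\sqrt{nND}\,N^{-k\delta/2}\sup|F| .
\]
By approximation, this holds for all bounded measurable $F$.

The score $\psi$ is a conditional expectation of $\sqrt n\,Z/((k+1)s^2)$. Hence $\|W-\psi\|_4\le N^{C_1}$ for large $N$, with $C_1$ independent of $k$. Take
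\[
F=(W-\psi)\,\one_{|W-\psi|\le N^{2C_1}},
\]
and choose $k$ so large that the last term in the previous inequality tends to zero. Then $\|F\|_2^2\le C\sqrt{\Fi_0}\,\|F\|_2+o(1)$, while $\|W-\psi-F\|_2^2\le1$. Thus $\Fi\le C(\Fi_0+1)$. \qed

\subsection{Proof of Lemma \ref{lem:land}}\label{app:land}

\paragraph{Three tools.}
The first is a Bernstein bound. Let $p\ge2$, and let $(X_b,U_b)$ be independent pairs with
\[
0\le U_b\le a\sqrt N,\qquad \E e^{c_0U_b^2}\le2,\qquad|X_b|\le\beta_b(1+U_b)+\beta U_b^p .
\]
Then, for every fixed $L$, with probability at least $1-2e^{-LN}$,
\begin{equation}\label{eq:bern}
\Big|\sum_b(X_b-\E X_b)\Big|\le C_L\Big(\sqrt{N\textstyle\sum_b(\beta_b^2+\beta^2)}+\beta a^{p-2}N^{p/2}\Big).
\end{equation}
By Chernoff's bound, it suffices to check that $\E e^{t(X_b-\E X_b)}\le e^{Ct^2(\beta_b^2+\beta^2)}$ whenever $|t|\beta(a\sqrt N)^{p-2}\le c_0/4$. If $|t|\beta_b\le1$, use $e^x\le1+x+x^2e^{|x|}$. Otherwise bound the left-hand side by $(\E e^{|tX_b|})^2\le e^{Ct^2\beta_b^2}$.

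Second, let $E(y)=\sum_Iy_I$ and $|y|_*=|\sum_iy_i|+|y|$. Newton's identities give $|E(y)|\le C|y|_*^P$. By polarization,
\begin{equation}\label{eq:polar}
|E(y+z)-E(y)|\le C|z|_*\,(|y|_*+|z|_*)^{P-1}.
\end{equation}
Writing $wx$ for the entrywise product, we have $e(x,w)=N^{P/2}D^{-1}E(wx/\sqrt N)$.

Third, a polynomial of degree at most $P$ on the unit ball of $\R^N$ has gradient at most $P^2$ times its supremum \cite{Kellogg}. Its supremum on a ball is therefore at most twice its maximum on a fixed net of $e^{CN}$ points. Its homogeneous parts about the centre are at most $C$ times that supremum.

\paragraph{Proof of (i).}
Fix $\sigma$. Apply \eqref{eq:bern}, with $p=P$ and $a=\theta$, to $E(\sigma\xi^\mu/\sqrt N)$ and $|\sigma\cdot\xi^\mu|/\sqrt N$, both multiplied by $\one_{|q(\xi^\mu,\sigma)|\le\theta}$. The means of the truncated terms are exponentially small. A union bound over $\sigma$ gives the estimate $C(\sqrt\alpha+\theta^{P-2})\le C\theta$.

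The same argument without truncation, on a net, with $p=P$ and $p=2P-2$, shows that with overwhelming probability
\begin{equation}\label{eq:arch}
\Big|\sum_\mu e(\xi^\mu,w)\Big|\le C,\qquad\sum_\mu\Big|\frac{w\cdot\xi^\mu}{\sqrt N}\Big|^{2P-2}\le CN^{P-1}\qquad\text{for all }|w|\le2\sqrt N .
\end{equation}
The second sum is a power of a seminorm, so it too is controlled by a net. From now on we condition on $\Xi$ satisfying \eqref{eq:arch}, except in the last paragraph.

\paragraph{Proof of (ii).}
For $b=(\mu,a)$ and $|w|\le2\sqrt N$, put
\[
u_b(w)=\frac{w\cdot(\eta^b-r\xi^\mu)}{\sqrt N},\qquad X_b=E\Big(\frac{w\eta^b}{\sqrt N}\Big)-E\Big(\frac{r\,w\xi^\mu}{\sqrt N}\Big),\qquad \beta_b=1+\Big|\frac{r\,w\cdot\xi^\mu}{\sqrt N}\Big|^{P-1}.
\]
The $X_b$ are independent and centred, and the $u_b$ are sub-Gaussian. By \eqref{eq:polar} and \eqref{eq:arch},
\begin{equation}\label{eq:Xb}
|X_b|\le C\beta_b(1+|u_b|)+C|u_b|^P,\qquad \sum_b\beta_b^2\le CN^{P-1}\Gamma^2,\qquad\Gamma^2:=\alpha M+Mr^{2P-2}.
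\end{equation}
By \eqref{eq:bern} and a union bound,
\[
\max_\sigma\Big|\En(\sigma)-Mr^P\sum_\mu e(\xi^\mu,\sigma)\Big|\le C(\Gamma+1).
\]
If $\lambda\to\infty$, then $Mr^P\asymp\lambda\alpha r^{-P}\to\infty$ and $\Gamma^2/(Mr^P)^2\le C/\lambda+1/(Mr^2)\to0$. This proves (ii).

\paragraph{Proof of (iii).}
Now $\Gamma$ and $Mr^P$ are at most $N^{-c}$. Apply \eqref{eq:bern} with $a=\theta$ to $X_b\one_{|u_b|\le\theta\sqrt N}$. Uniformly in $\sigma$,
\[
\Big|\sum_b\big(e(\eta^b,\sigma)-r^Pe(\xi^\mu,\sigma)\big)\one_{|u_b(\sigma)|\le\theta\sqrt N}\Big|\le C\theta .
\]
We have $u_b(\sigma)/\sqrt N=q(\eta^b,\sigma)+O(r)$. By \eqref{eq:bessel}, at most $8/\theta^2$ examples have $|q(\eta^b,\sigma)|>\theta/2$. So, by \eqref{eq:arch}, the terms containing $r^P$ sum to $o(1)$. Replacing the indicator by $\one_{|q(\eta^b,\sigma)|\le\theta}$ changes at most $8/\theta^2$ terms, each of size at most $C\theta^P$. This proves the first assertion.

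For the second, fix an example $\eta=\eta^{b_0}$, condition on it, and let $\En_0=\En-e(\eta,\cdot)$. Consider $w=\eta+\theta w'$ with $|w'|\le\sqrt N$. It is overwhelmingly likely that $|u_b(\eta)|\le\ln N$ for all $b\ne b_0$. With $U_b=|u_b(w')|$, \eqref{eq:Xb} gives
\[
|X_b|\,\one_{|u_b(\eta)|\le\ln N}\le C\beta_b(1+U_b)\ln^PN+C\theta^PU_b^P .
\]
This truncation changes the means by less than any power of $N$. By \eqref{eq:bern} on a net, and by \eqref{eq:arch},
\[
\sup_{|w'|\le\sqrt N}|\En_0(\eta+\theta w')|\le C\big(\theta^P+\Gamma\ln^PN+Mr^P\big)\le C\theta^P .
\]
Let $\sigma$ be at Hamming distance $\ell$ from $\eta$, with $1\le\ell\le\theta^2N$. The Taylor term of degree $j\ge2$ in $\En_0(\sigma)-\En_0(\eta)$ is at most $C\theta^P(\ell/(\theta^2N))^{j/2}\le C\theta\ell/N$. Also, for small $\theta$,
\[
1-e(\eta,\sigma)\ge\frac{2\ell}{D}\binom{N-\ell}{P-1}\ge\frac\ell N .
\]
Hence
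\begin{equation}\label{eq:local}
\En(\eta)-\En(\sigma)\ge\frac\ell N\Big(1-C\theta-2N\max_i|\partial_i\En_0(\eta)|\Big).
\end{equation}

It remains to bound
\[
N\eta_i\,\partial_i\En_0(\eta)=\frac Pd\sum_{b\ne b_0}\sum_{I\ni i}\eta_I^b\eta_I ,
\]
now without conditioning. In the second moment of the double sum, the examples of the other archetypes contribute at most $dn(1+Mr^{2P})$. Those of the same archetype contribute at most
\[
\sum_{I,J\ni i}\big(M^2r^{2P+|I\triangle J|}+Mr^{2|I\triangle J|}\big)\le Cd^2\big(M^2r^{2P}+Mr^{4P-4}\big),
\]
where we used $Nr^4\ge1$. The mixed terms vanish. So $\|N\partial_i\En_0(\eta)\|_2\le N^{-c}$. This quantity is a polynomial of bounded degree in the independent signs $\xi_j^\mu$ and $\xi_j^\mu\eta_j^{\mu,a}$. By hypercontractivity and a union bound, it is overwhelmingly likely to be $o(1)$ for all $i$ and $b_0$ at once. The right-hand side of \eqref{eq:local} is then positive for small $\theta$. \qed

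\begin{thebibliography}{99}
\bibitem{Hopfield} J.~J. Hopfield, \emph{Neural networks and physical systems with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA 79 (1982).
\bibitem{Baldi} P. Baldi, S.~S. Venkatesh, \emph{Number of stable points for spin-glasses and neural networks of higher orders}, Phys. Rev. Lett. 58 (1987).
\bibitem{Gardner} E. Gardner, \emph{Multiconnected neural network models}, J. Phys. A 20 (1987).
\bibitem{Newman} C.~M. Newman, \emph{Memory capacity in neural network models: rigorous lower bounds}, Neural Networks 1 (1988).
\bibitem{KH} D. Krotov, J.~J. Hopfield, \emph{Dense associative memory for pattern recognition}, Adv. Neural Inf. Process. Syst. 29 (2016).
\bibitem{Fontanari} J.~F. Fontanari, \emph{Generalization in a Hopfield network}, J. Phys. France 51 (1990).
\bibitem{Emergence} E. Agliari, F. Alemanno, A. Barra, G. De Marzo, \emph{The emergence of a concept in shallow neural networks}, Neural Networks 148 (2022).
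\bibitem{unsup} E. Agliari et al., \emph{Dense Hebbian neural networks: a replica symmetric picture of unsupervised learning}, arXiv:2211.14067.
\bibitem{super} E. Agliari et al., \emph{Dense Hebbian neural networks: a replica symmetric picture of supervised learning}, arXiv:2212.00606.
\bibitem{AAAB} L. Albanese, A. Alessandrelli, A. Annibale, A. Barra, \emph{Unsupervised and Supervised learning by Dense Associative Memory under replica symmetry breaking}, arXiv:2312.09638.
\bibitem{Spectral} E. Agliari, P. Duarte Mour\~ao, A. Fachechi, P. Vivo, \emph{Spectral criteria for generalization in unsupervised Hebbian nets}, arXiv:2606.04651.
\bibitem{Attention} F. Alemanno, \emph{Attention over noisy examples: generalization and memorization in the exponential Hopfield network}, arXiv:2610.22191.
\bibitem{NZ} I. Nourdin, G. Zheng, \emph{Asymptotic behavior of large Gaussian correlated Wishart matrices}, arXiv:1804.06220.
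\bibitem{Mikulincer} D. Mikulincer, \emph{A CLT in Stein's distance for generalized Wishart matrices and higher order tensors}, arXiv:2002.10846.
\bibitem{KMW} D. Kunisky, C. Moore, A.~S. Wein, \emph{Tensor cumulants for statistical inference on invariant distributions}, arXiv:2404.18735.
\bibitem{DK} D. De, D. Kunisky, \emph{Statistical-to-computational gaps in central limit theorems for high-dimensional tensors}, arXiv:2611.15803.
\bibitem{Nakkiran} P. Nakkiran, \emph{More data can hurt for linear regression: sample-wise double descent}, arXiv:1912.07242.
\bibitem{LMLKZ} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, L. Zdeborov\'a, \emph{Statistical and computational phase transitions in spiked tensor estimation}, IEEE ISIT (2017), arXiv:1701.08010.
\bibitem{OV} F. Otto, C. Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. 173 (2000).
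\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer (2009), Chapters 20--22.
\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press (2014), Chapters 9--10.
\bibitem{CTV} K. Costello, T. Tao, V. Vu, \emph{Random symmetric matrices are almost surely nonsingular}, Duke Math. J. 135 (2006).
\bibitem{BG} S. Bubeck, S. Ganguly, \emph{Entropic CLT and phase transition in high-dimensional Wishart matrices}, Int. Math. Res. Not. (2018).
\bibitem{RP} G. Reeves, H.~D. Pfister, \emph{Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity}, IEEE Trans. Inf. Theory 70 (2024).
\bibitem{BCG} S.~G. Bobkov, G.~P. Chistyakov, F. G\"otze, \emph{Fisher information and the central limit theorem}, Probab. Theory Relat. Fields 159 (2014).
\bibitem{NP} I. Nourdin, G. Peccati, \emph{Cumulants on the Wiener space}, J. Funct. Anal. 258 (2010).
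\bibitem{Barbour} A.~D. Barbour, \emph{Asymptotic expansions based on smooth functions in the central limit theorem}, Probab. Theory Relat. Fields 72 (1986).
\bibitem{Kellogg} O.~D. Kellogg, \emph{On bounded polynomials in several variables}, Math. Z. 27 (1928).
\end{thebibliography}

\end{document}
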